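# Convexification of weakly smooth potentials is governed by the shadows of the non-convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees for Langevin sampling assume that the potential is convex outside a ball, replace it by a nearby convex function, and pay the exponential of the error. We ask which sets can take the place of the ball, and what the error is. Let $K\subset\mathbb R^d$ be open, and let $r$ be the largest radius of a ball contained in a projection of $K$ onto a hyperplane. For potentials with $L$-Lipschitz gradient and positive semi-definite Hessian outside $K$, the worst-case distance to the convex functions lies between $Lr^2/4$ and $O(Lr^2\log(d+1))$. The logarithm is necessary for some sets. It disappears when $K$ is convex, where the bound is $2Lr^2$. We prove corresponding bounds for every $\alpha$-mixture weakly smooth class. They give log-Sobolev inequalities, and rates for the unadjusted Langevin algorithm, whose exponent depends neither on the diameter of $K$ nor on the condition number.

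**Keywords:** convexification, non-convex sampling, weakly smooth potentials, log-Sobolev inequality, approximately convex functions.

## 1. Introduction

A basic task in Bayesian computation is to sample from a density $\pi\propto e^{-U}$ on $\mathbb R^d$. The unadjusted Langevin algorithm (ULA) does so by iterating
$$x_{k+1}=x_k-\eta\nabla U(x_k)+\sqrt{2\eta}\,z_k,$$
with independent standard Gaussian vectors $z_k$. Its speed is controlled by the log-Sobolev constant of $\pi$ [16]. For a non-convex potential this constant is often estimated by *convexification*: one finds a strongly convex function at bounded distance from $U$ and applies the perturbation theorem of Holley and Stroock [9].

Ma et al. [12] carried this out for $L$-smooth potentials that are $\mu$-strongly convex outside a ball of radius $R$. They obtained the log-Sobolev constant $\frac\mu2e^{-16LR^2}$. Following Yan [17], they understand convexity outside the ball to include Jensen's inequality for combinations of points on different sides of it.

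Nguyen, Dang and Chen [14] introduced $\alpha$-mixture weak smoothness and stated a convexification lemma for that class [14, Lemmas 4.2 and 4.4]. They assume only a Hessian bound outside the ball, and they allow $\mu=0$. This hypothesis is easier to check, but it is weaker than Yan's, which their proof still uses. The difference matters. On the line, a function with $U''=-1$ on $(-1,1)$ and $U''=0$ elsewhere is at infinite distance from every convex function.

Under the Hessian hypothesis, the general bounds we know have the condition number $\kappa=L/\mu$ in the exponent. Reflection coupling [8] gives an exponent of order $\kappa LR^2$, and an explicit radial convexification [13, Section 3.3] gives $\kappa^2LR^2$. The recent estimates of Lu [11] also have a ratio of curvatures in the exponent. The exponential factor is avoided in [13] and [4] when $LR^2$ is below $d$ divided by a power of $\kappa$. These results degenerate as $\mu\to0$, and they measure the non-convex domain by its overall size.

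We therefore ask:

> For which sets $K$ is every weakly smooth potential that is convex outside $K$ a bounded perturbation of a convex function? Which feature of $K$ determines the size of the perturbation?

The answer is the *shadow radius* $r(K)$, the largest radius of a ball that fits in a projection of $K$ onto a hyperplane. For the modulus $\sum_iL_is^{\alpha_i}$ of [14], put $\Omega(s)=\sum_i\frac{L_i}{1+\alpha_i}s^{1+\alpha_i}$. Let $\mathcal C(K)$ be the worst-case size of the perturbation.

First, for every open set $K$ in every dimension,
$$\tfrac14\,\Omega(r(K))\ \le\ \mathcal C(K)\ \le\ 2\big(1+\lceil\log_2(d+1)\rceil\big)\,\Omega(r(K)).\tag{1.1}$$
Thus $\mathcal C(K)$ is finite exactly when $r(K)$ is finite.

Second, if $K$ is a union of $m$ open convex sets, then $d$ can be replaced by $\min(m,d)$ in (1.1). For convex $K$ this determines $\mathcal C(K)$ within a factor of 16. In particular, the convexification asserted in [14] exists, up to constants, in every dimension $d\ge2$. For an ellipsoid, the length that matters is the second smallest semi-axis.

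Third, the logarithm cannot be removed. For Lipschitz gradients its order is optimal.

Finally, strong convexity outside $K$ is preserved without loss. For convex $K$ and Lipschitz gradient this gives the log-Sobolev constant $\mu e^{-2Lr(K)^2}$. For a ball in dimension $d\ge2$ it improves the bound of [12], under the weaker hypothesis. Conversely, if $r(K)=\infty$, no bound that is uniform in the condition number is possible.

Two subjects in convex analysis are close to ours. Tabor and Tabor [15] showed that sets avoided by a dense family of segments are removable for locally convex functions. The shadow radius is a quantitative relative of their condition. Hyers and Ulam [10] studied functions that satisfy the two-point convexity inequality up to a constant. The logarithmic bound in their problem is due to Cholewa [5], and Casini and Papini [3] showed that it is necessary. We use Cholewa's halving argument and the dyadic mechanism behind the example of [3]. That example is not enough here, because we must also confine all negative curvature to a set with small shadows.

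Section 2 gives the assumptions and a smoothing device. Section 3 states the convexification theorems, Section 4 applies them to sampling, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{osc}f=\sup f-\inf f$. The KL divergence is $H(p|\pi)$ and the relative Fisher information is $I(p|\pi)$. The measure $\pi$ satisfies $LSI(\gamma)$ if $H(p|\pi)\le I(p|\pi)/(2\gamma)$ for all $p$. This implies the Poincaré inequality $PI(\gamma)$, that is, $\gamma\operatorname{Var}_\pi f\le\mathbb E_\pi\|\nabla f\|^2$.

### 2.1. Assumptions on the potential $U$

Throughout, $K\subset\mathbb R^d$ is open. It need not be bounded or connected.

**Assumption 2.1** ($\alpha$-mixture weakly smooth [14]). The potential is $C^1$, and
$$\|\nabla U(x)-\nabla U(y)\|\le\omega(\|x-y\|),\qquad\omega(s)=\sum_{i=1}^NL_is^{\alpha_i},$$
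where $L_i>0$ and $0<\alpha=\alpha_1<\dots<\alpha_N\le1$.

**Assumption 2.2** ($\mu$-convex outside $K$). For a given $\mu\ge0$, the function $W=U-\frac\mu2\|\cdot\|^2$ is convex on every segment disjoint from $K$.

Assumption 2.2 holds if $\nabla^2U\succeq\mu I_d$ outside $K$. The potentials in our lower bounds are $C^\infty$ and satisfy this Hessian condition, so the results hold under either reading.

Note that $\Omega(s)=\int_0^s\omega$ lies between $s\omega(s)/2$ and $s\omega(s)$. Since $\omega$ is concave and increasing,
$$\omega(\rho)\min(s/\rho,1)\le\omega(s)\qquad(s,\rho>0).\tag{2.1}$$

**Definition 2.1.** The *shadow radius* of $K$ is
$$r(K)=\sup_{\text{lines }\Lambda}\ \inf\{\|v\|:(\Lambda+v)\cap K=\emptyset\},\qquad\inf\emptyset=\infty.$$
The *convexification cost* is $\mathcal C(K)=\sup_U\inf_V\operatorname{osc}(U-V)$, where $V$ is convex and $U$ satisfies Assumptions 2.1 and 2.2 with $\mu=0$.

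For $d\ge2$, $r(K)$ is the supremum of the inradii of the orthogonal projections of $K$ onto hyperplanes. For $d=1$ it is infinite unless $K$ is empty.

**Remark 2.1.** Here are some examples with $d\ge2$.

1. A ball of radius $R$ has $r=R$. So does the product of a planar disc of radius $R$ with $\mathbb R^{d-2}$. A slab has $r=\infty$, however thin it is.
2. An ellipsoid with semi-axes $a_1\le\dots\le a_d$ has $r=a_2$. It lies in a cylinder as above of radius $a_2$, and its projection along the shortest axis has inradius $a_2$.
3. A union of $m$ balls of radius $R$, placed anywhere, has $r\le m^{1/(d-1)}R$. This follows by comparing the volumes of projections.

### 2.2. Smoothing using centered random translations

For a finitely supported probability measure $P$ with mean $\bar P$, define the Jensen gap
$$J(P)=W(\bar P)-\int W\,dP.$$
Write $P+v$ for the translate of $P$ by $v$. Averaging over a small centered translation changes the gap very little, however widely $P$ is spread.

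**Lemma 2.1.** Suppose Assumption 2.1 holds. If $\xi$ is a finitely supported random vector with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le r^2$, then
$$J(P)\le\mathbb E\,J(P+\xi)+2\Omega(r).$$

*Proof.* See Appendix A.1. ∎

We need $\xi$ to avoid a prescribed set with probability one. Delaunay's empty-sphere construction [6] supplies such a vector.

**Lemma 2.2.** Let $O\subset\mathbb R^n$ be open, and suppose that every point is within distance $r$ of $\mathbb R^n\setminus O$. For each $z\in\mathbb R^n$ there is a finitely supported $\xi$ with $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le r^2$ and $z+\xi\notin O$.

*Proof.* See Appendix A.2. ∎

## 3. Convexification of an arbitrary non-convex domain

### 3.1. Main result: the cost of convexification

Let $m$ be the least number of open convex sets whose union is $K$, with $m=\infty$ if there is no finite such family. When $r(K)<\infty$, put
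$$q=\min(m,d),\qquad D=2\big(1+\lceil\log_2(q+1)\rceil\big)\,\Omega(r(K)).\tag{3.1}$$
For convex $K$ this is $D=4\Omega(r(K))$.

**Theorem 3.1.** Suppose $r(K)<\infty$ and $U$ satisfies Assumptions 2.1 and 2.2. Then there is a function $\hat U$ such that $\hat U-\frac\mu2\|\cdot\|^2$ is convex on $\mathbb R^d$ and
$$U-D\le\hat U\le U.$$

*Proof.* See Appendix B.1. ∎

Unlike the constructions in [12, 14], $\hat U$ may differ from $U$ far from $K$.

**Theorem 3.2.** For every open $K$,
$$\mathcal C(K)\ge\tfrac14\,r(K)\,\omega(r(K)).$$
In particular, $\mathcal C(K)=\infty$ if $r(K)=\infty$.

*Proof.* See Appendix B.2. ∎

The two theorems give (1.1). The potential in Theorem 3.2 is a long valley whose floor rises slowly to a crest and then falls. The lines running along the valley can pick up their negative curvature at different places, so it is enough that each of them meets $K$ somewhere. The negative eigenvalues of the Hessian in this example can be made arbitrarily close to zero.

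**Remark 3.1.** Theorem 3.1 also covers the degenerate convexity of [14], where $\nabla^2U(x)\succeq\mu(1+\|x\|^2)^{-\theta/2}I_d$ outside $K$ and $0\le\theta\le1$. Following [14], let $g=\frac\mu{2-\theta}(1+\|x\|^2)^{1-\theta/2}$. Its Hessian lies between $1-\theta$ and $1$ times this lower bound. Apply the theorem to $U-g$, which is convex outside $K$ and has modulus $\omega(s)+\mu s$. The result is a bounded perturbation $\hat U$ of $U$ with $\hat U-g$ convex.

### 3.2. The logarithm is necessary

**Theorem 3.3.** Let $n\ge4$ be an integer, $d\ge8^n$ and $r>0$. There is a union $K\subset\mathbb R^d$ of at most $8^n$ open convex sets such that $r(K)\le r$ and
$$\mathcal C(K)\ge\frac{\rho\,\omega(\rho)}{25},\qquad\rho=\frac{r\sqrt n}{14}.$$

*Proof.* See Appendix B.3. ∎

For $\omega(s)=Ls$ this reads $\mathcal C(K)\ge nLr^2/4900$. Hence the dependence of (3.1) on $q$ and $r(K)$ is optimal up to a universal constant. For a general mixture, the theorem forces a factor of order at least $(\log q)^{(1+\alpha)/2}$.

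## 4. Extended result

### 4.1. ULA convergence under strong convexity outside $K$

**Theorem 4.1.**

(i) If $r(K)<\infty$ and $U$ satisfies Assumptions 2.1 and 2.2 with $\mu>0$, then $\pi$ satisfies $LSI(\mu e^{-D})$.

(ii) Let $\alpha_N=1$ and $0<r<r(K)$. For all sufficiently small $\mu>0$ there is a potential satisfying Assumptions 2.1 and 2.2 for which $PI(\gamma)$ can hold only if
$$\gamma\le2\cdot8^d\,\mu\,e^{-r\omega(r)/20}.$$

*Proof.* See Appendix C.1. ∎

So, for $\alpha_N=1$, the ratio of the log-Sobolev constant to $\mu$ is bounded below over the whole class if and only if $r(K)<\infty$. For convex $K$, the exponent in (i) has the right order once $\Omega(r(K))$ exceeds a sufficiently large multiple of $d$. For the cylinder of Remark 2.1, the factor $8^d$ can be replaced by $64$, by adding independent Gaussian coordinates to the planar example.

Part (i) can be inserted into any analysis of ULA under LSI, including [14, Theorem 3.1] for mixtures. For example, let $U$ be $C^2$ with $\|\nabla^2U\|\le L$, and let $p_k$ be the law of $x_k$. By [16, Theorem 1], $LSI(\gamma)$ and $\eta\le\gamma/(4L^2)$ imply
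$$H(p_k|\pi)\le e^{-\gamma\eta k}H(p_0|\pi)+8\eta dL^2/\gamma.$$
If $U$ is $\mu$-convex outside a convex set $K$, then ULA therefore reaches $H(p_k|\pi)\le\epsilon\le1$ in
$$\tilde O\!\left(\frac{\kappa^2d}{\epsilon}\,e^{4Lr(K)^2}\right)$$
iterations, where $\tilde O$ hides the logarithm of $H(p_0|\pi)/\epsilon$.

### 4.2. ULA convergence under non-strong convexity outside $K$ and 2-dissipativity

The next result supplies the log-Sobolev inequality in the setting of [14, Theorem 4.2], with the ball replaced by any set of finite shadow radius.

**Theorem 4.2.** Suppose $r(K)<\infty$ and $U$ satisfies Assumptions 2.1 and 2.2 with $\mu=0$. Suppose also that $\langle\nabla U(x),x\rangle\ge a\|x\|^2-b$ for some $a,b>0$. Then $\pi$ satisfies $LSI(\gamma)$ with
$$\gamma=\frac{c\,a\,e^{-D}}{b+d+D},$$
where $c>0$ is universal.

*Proof.* See Appendix C.2. ∎

## 5. Conclusion

The cost of convexifying a weakly smooth potential is set by how far a line must be moved to miss the non-convex domain. This distance determines the cost up to a universal constant for convex domains, and up to a logarithm for all open sets.

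Three points remain open. We have not found the best numerical constants. For non-Lipschitz gradients, the correct power of the logarithm lies somewhere between $(1+\alpha)/2$ and $1$. Finally, Theorem 4.1(ii) gives no information when $\Omega(r(K))$ is small compared with $d$.

## Appendix A. Proofs of the smoothing properties

### A.1. Proof of Lemma 2.1

Integrating Assumption 2.1 along a segment gives
$$|U(x+v)-U(x)-\langle\nabla U(x),v\rangle|\le\Omega(\|v\|).$$
Since $1+\alpha_i\le2$, Jensen's inequality gives $\mathbb E\,\Omega(\|\xi\|)\le\Omega(r)$. As $\xi$ is centered, for every $x$,
$$\Big|\mathbb E\,W(x+\xi)-W(x)+\tfrac\mu2\mathbb E\|\xi\|^2\Big|\le\Omega(r).$$
Apply this at $\bar P$ and at the atoms of $P$. The term $\frac\mu2\mathbb E\|\xi\|^2$ cancels in the difference. ∎

### A.2. Proof of Lemma 2.2

Let $F=\mathbb R^n\setminus O$ and
$$\Phi(c)=\operatorname{dist}(c,F)^2-\|c-z\|^2=\min_{y\in F}\big(\|y\|^2-\|z\|^2-2\langle c,y-z\rangle\big).$$
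This function is continuous and at most $r^2-\|c-z\|^2$, so it attains its maximum at some point $c$. Let $Y$ be the compact set of points of $F$ nearest to $c$.

We claim that $z\in\operatorname{conv}Y$. Otherwise there is $v$ with $\langle v,y-z\rangle\le-1$ on $Y$. For small $t>0$, any point $y_t\in F$ nearest to $c+tv$ is close to $Y$, so $\langle v,y_t-z\rangle\le-\frac12$. The second expression for $\Phi$ then gives $\Phi(c+tv)\ge\Phi(c)+t$, a contradiction.

Hence $z=\mathbb Ey$ for a finitely supported random point $y\in Y$. The vector $\xi=y-z$ satisfies
$$\mathbb E\|\xi\|^2=\mathbb E\|y-c\|^2-\|z-c\|^2\le r^2.\qquad∎$$

## Appendix B. Convexification of the non-convex domain

### B.1. Proof of Theorem 3.1

Write $r=r(K)$. We show that $J(P)\le D$ for every finitely supported $P$. If $P=\sum_j\theta_jP_j$ is a mixture, then by definition
$$J(P)=J\Big(\sum_j\theta_j\delta_{\bar P_j}\Big)+\sum_j\theta_jJ(P_j).\tag{B.1}$$

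**Step 1: two atoms.** Let $P$ be supported on a line $\Lambda$ with direction $u$. The projection $O$ of $K$ onto $u^\perp$ is open. By Definition 2.1, every point of $u^\perp$ is within distance $r$ of its complement. Apply Lemma 2.2 in $u^\perp$ at the projection of $\Lambda$. Every value of the resulting $\xi$ makes $\Lambda+\xi$ disjoint from $K$, so $J(P+\xi)\le0$. Lemma 2.1 gives $J(P)\le2\Omega(r)$.

**Step 2: few atoms.** If $P$ has at most $2^k$ atoms, then $J(P)\le2k\,\Omega(r)$. This follows by induction: split the atoms into two groups of at most $2^{k-1}$, and use (B.1) and Step 1.

**Step 3: mean outside $K$.** Suppose $\bar P\notin K$. There is an affine subspace $E$ through $\bar P$, of codimension at most $q$, that is disjoint from $K$. If $q=d$, take $E=\{\bar P\}$. Otherwise each of the $m$ open convex pieces of $K$ is missed by some hyperplane through $\bar P$, and we intersect these hyperplanes. By Assumption 2.2, $W$ is convex on $E$.

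Consider the probability measures on the support of $P$ whose mean lies in $E$. They form a polytope defined by non-negativity and at most $q+1$ linear equations. Its extreme points therefore have at most $q+1$ atoms (compare [7]). Write $P$ as a mixture of extreme points $P_j$. The first term of (B.1) is non-positive, because every $\bar P_j$ lies in $E$. By Step 2,
$$J(P)\le2\lceil\log_2(q+1)\rceil\,\Omega(r).$$

**Step 4: arbitrary mean.** Every point lies on a line, so every point is within distance $r$ of $\mathbb R^d\setminus K$. Lemma 2.2 gives a centered $\xi$ with $\bar P+\xi\notin K$ and $\mathbb E\|\xi\|^2\le r^2$. Step 3 applies to each $P+\xi$, and Lemma 2.1 yields $J(P)\le D$.

Finally, let $V(x)=\inf\{\int W\,dP:\bar P=x\}$, the infimum being over finitely supported $P$. This function is convex. The choice $P=\delta_x$ gives $V\le W$, and Step 4 gives $V\ge W-D$. Take $\hat U=V+\frac\mu2\|\cdot\|^2$. ∎

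### B.2. Proof of Theorem 3.2

**A profile.** Fix $0.45\le\beta<\frac12$ and $2\beta<\lambda<1$. Choose $h\in C^\infty(\mathbb R)$ with
$$h=0\text{ on }(-\infty,0],\qquad0\le h''\le\lambda,\qquad h'=\beta\text{ on }[\tfrac12,\infty).$$
For $\tau\ge0$ and a vector $y$, put
$$\psi(\tau,y)=\tfrac\beta2\tau+h\big(\|y\|-\tfrac\tau2\big).\tag{B.2}$$
This function is jointly convex. Its derivative $\partial_\tau\psi=\frac12\big(\beta-h'(\|y\|-\tau/2)\big)$ lies in $[0,\frac14]$, and it vanishes when $\|y\|\ge(1+\tau)/2$.

**Placing the curvature in $K$.** Let $0<r<r(K)$. There is a line all of whose translates by vectors of norm at most $r$ meet $K$. Choose coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with this line as the $t$-axis, and rescale so that $r=1$. If $d=1$, the variable $y$ is absent and $\|y\|=0$.

The projection of $K$ along the axis contains the compact ball $\{\|y\|\le1\}$. Hence some finite sum of non-negative smooth bumps, compactly supported in $K$, has a positive $t$-integral for every $y$ near this ball. Multiplying by a smooth function of $y$, we obtain $\varphi\in C_c^\infty(K)$ with $\varphi\ge0$ and
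$$\int\varphi(t,y)\,dt=1\quad\text{for all $y$ in a neighborhood of }\{\|y\|\le1\}.$$
Let $\varphi$ be supported in $\{|t|<T\}$, and define
$$A(t,y)=\int|t-s|\,\varphi(s,y)\,ds.$$
Then $A$ is smooth and non-negative, and $\partial_t^2A=2\varphi$ vanishes outside $K$.

On the tube $\mathcal T=\{\|y\|\le1\}$ we have $A=\pm\big(t-\int s\varphi(s,y)\,ds\big)$ for $\pm t\ge T$. Consequently, on $\mathcal T$:

- the first and second derivatives of $A$ are bounded;
- $\partial_t\nabla_yA=0$ for $|t|\ge T$;
- $\big|A-|t|\big|\le T$.

For a large parameter $\ell$, set $\tau=e^{-A/\ell}\in(0,1]$ and
$$U_\ell=F+G,\qquad F=\psi(\tau(t,y),y),\qquad G=\ell^{-1/3}\sqrt{1+\|y\|^2}+\ell^{-4/3}\sqrt{1+t^2}.$$
The function $F$ is smooth, since its term in $h$ vanishes near $\{y=0\}$. Outside $\mathcal T$ it equals $\beta\|y\|$ plus a constant. Below, $C$ and $c$ are positive constants independent of $\ell$.

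**Convexity outside $K$.** Outside $\mathcal T$, both $F$ and $G$ have positive semi-definite Hessians. In $\mathcal T$, put $v=\|y\|-\tau/2$. Then
$$\nabla^2F=h''(v)\nabla v\nabla v^T+h'(v)\nabla^2\|y\|+\partial_\tau\psi\;\tau\Big(\frac{\nabla A\nabla A^T}{\ell^2}-\frac{\nabla^2A}\ell\Big).\tag{B.3}$$
Every term is positive semi-definite except the one containing $\nabla^2A$. So at a point of $\mathcal T\setminus K$, for $e=(e_1,e')$,
$$\langle e,\nabla^2F\,e\rangle\ge-\frac C\ell\Big(\|e'\|^2+|e_1|\,\|e'\|\,1_{|t|\le T}\Big)\ge-2C\Big(\ell^{-1/2}\|e'\|^2+\ell^{-3/2}e_1^2\,1_{|t|\le T}\Big).$$
On the other hand,
$$\langle e,\nabla^2G\,e\rangle\ge c\Big(\ell^{-1/3}\|e'\|^2+\ell^{-4/3}e_1^2\,1_{|t|\le T}\Big).$$
Hence $\nabla^2U_\ell\succeq0$ outside $K$ for large $\ell$.

**Smoothness.** In $\mathcal T$ we have $\nabla v=(0,y/\|y\|)+O(1/\ell)$ and $0\le h'(v)\le\lambda\|y\|$. Up to $O(1/\ell)$, the first two terms of (B.3) thus act on orthogonal subspaces, and each has norm at most $\lambda$. The third term is $O(1/\ell)$. Therefore, uniformly on $\mathbb R^d$,
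$$\|\nabla^2U_\ell\|\le\lambda+o(1),\qquad\|\nabla U_\ell\|\le\beta+o(1).$$
With $\lambda'=(1+\lambda)/2<1$ and $\ell$ large, this gives
$$\|\nabla U_\ell(x)-\nabla U_\ell(x')\|\le\lambda'\min(\|x-x'\|,1).$$
Return to the original scale by setting $U(x)=r\omega(r)\,U_\ell(x/r)$. By (2.1), $\nabla U$ has modulus at most $\lambda'\omega$.

**The gap.** On the axis, $F=\frac\beta2e^{-A/\ell}$. As $\ell\to\infty$,
$$U_\ell(0,0)\to\beta/2,\qquad U_\ell(\pm\ell^{7/6},0)\to0.$$
For any convex $V$ and any $x$,
$$\operatorname{osc}(U-V)\ge U(0)-\tfrac12\big(U(x)+U(-x)\big).$$
Hence $\mathcal C(K)\ge\frac\beta2r\omega(r)$. Let $\beta\uparrow\frac12$ and $r\uparrow r(K)$. ∎

### B.3. Proof of Theorem 3.3

We place concave creases in a large simplex at $n$ different scales. Each scale contributes a constant to the Jensen gap, while any one segment meets creases of bounded total weight. Each crease then receives its own extra coordinate, in which a small translation avoids it.

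**Step 1: the creases.** Let $\mathbb F$ be the field with $k=2^n$ elements. Put $\delta=1/k$, and let $\Delta$ be the standard simplex in $\mathbb R^{\mathbb F}$. For each $p\in\{2^{-1},\dots,2^{-n}\}$, fix $E_p\subset\mathbb F$ with $pk$ elements. For $j=(p,u,v)$ with $u,v\in\mathbb F$, define
$$S_j=\{a\in\mathbb F:ua+v\in E_p\},\qquad\sigma_j(z)=\frac1{2p}\sum_{a\in S_j}z_a.$$
There are $nk^2$ indices $j$, and we give each the *weight* $\delta^2$. For fixed $p$, weight is probability under a uniform choice of $(u,v)$. The events $\{a\in S_j\}$ then have probability $p$ and are pairwise independent.

Fix $z\in\Delta$ and $p$. If $\sigma_j(z)\ge\frac34$, then either $S_j$ contains some $a$ with $z_a>p$, or
$$\sum_{a:\,z_a\le p}z_a1_{a\in S_j}\ge\tfrac32p.$$
This sum has mean at most $p$ and variance at most $p\sum_{z_a\le p}z_a^2$. A union bound and Chebyshev's inequality give
$$\mathbb P\big(\sigma_j(z)\ge\tfrac34\big)\le\sum_{a:\,z_a>p}p+4\sum_{a:\,z_a\le p}\frac{z_a^2}p.$$
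Sum over the dyadic values of $p$. The indices with $\sigma_j(z)\ge\frac34$ have total weight at most $\sum_a(2z_a+8z_a)=10$.

Let $\operatorname{dist}_1$ denote $\ell^1$ distance, and let $Q=\{z:\operatorname{dist}_1(z,\Delta)<\delta/4\}$. Each $\sigma_j$ is $(k/2)$-Lipschitz in $\ell^1$. So at any point of $\overline Q$, the indices with $\sigma_j\ge\frac78$ have weight at most 10. A linear function on a segment is largest at an endpoint. We conclude:

$(*)$ *For any segment in $\overline Q$, the indices $j$ such that $\sigma_j\ge\frac78$ somewhere on it have total weight at most 20.*

**Step 2: the potential.** Put
$$\tau_j^0(z)=\max\big\{\min(\sigma_j(z),1),\ 8k\operatorname{dist}_1(z,\Delta)\big\}.$$
This function is non-negative and Lipschitz. It is locally convex outside the compact set
$$\Gamma_j=\{z:\sigma_j(z)=1,\ \operatorname{dist}_1(z,\Delta)\le\delta/8\},$$
and it equals 1 on $\Gamma_j$.

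Let $\ell\to\infty$ with $n$ fixed, and put $\varepsilon=\ell^{-1/2}$. Let $\tau_j$ be the convolution of $\tau_j^0(\cdot/\ell)$ with a standard mollifier of radius $\varepsilon/k^2$. Uniformly in $z$,
$$\tau_j\ge0,\qquad\tau_j-\tau_j^0(\cdot/\ell)=o(1),\qquad\nabla\tau_j=O(1/\ell),\qquad\nabla^2\tau_j=O\big(1/(\varepsilon\ell)\big)=o(1).$$
Introduce one real coordinate $w_j$ for each $j$. With $\psi$ as in (B.2) and $\beta=0.45$, define
$$U(z,w)=\delta^2\sum_j\psi\big(\tau_j(z),\,w_j/\delta\big).$$
For scalar $y$ and $\tau\ge0$ we have $\psi=\frac\beta2\tau+h(y-\frac\tau2)+h(-y-\frac\tau2)$, so $U$ is smooth. The dimension is $k+nk^2\le8^n$. Let $K$ be the union of the open convex sets
$$K_j=\{(z,w):z/\ell\in Q,\ |\sigma_j(z)-\ell|<\varepsilon,\ |w_j|<2\delta\}.$$

We check that $\nabla^2U\succeq0$ outside $K$. The Hessian of the $j$-th term is a positive semi-definite matrix plus $\delta^2\,\partial_\tau\psi\,\nabla^2\tau_j$. If $\nabla^2\tau_j(z)$ is not positive semi-definite, then $z$ is within $\varepsilon/k^2$ of $\ell\Gamma_j$. For large $\ell$ this implies $z/\ell\in Q$, $|\sigma_j(z)-\ell|<\varepsilon$ and $\tau_j(z)\le2$. If also $(z,w)\notin K_j$, then $|w_j|/\delta\ge2$, and so $\partial_\tau\psi=0$.

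Next, $|\partial_{w_j}U|\le\beta\delta$, and the $w$-block of the Hessian is diagonal with entries in $[0,\lambda]$. All first and second derivatives involving $z$ are uniformly $o(1)$. Thus $\|\nabla U\|\le\sqrt n/2$ and $\|\nabla^2U\|\le1$ for large $\ell$. So $\nabla U$ has modulus $\min(s,\sqrt n)$.

**Step 3: the gap.** We have
$$U(\ell z,0)=\tfrac\beta2\,\delta^2\sum_j\tau_j^0(z)+o(1).$$
At the vertex of $\Delta$ indexed by $a$, $\tau_j^0=1_{a\in S_j}$, so $\delta^2\sum_j\tau_j^0=\sum_pp<1$. At the barycenter, $\sigma_j=\frac12$ whenever $u\ne0$, so $\delta^2\sum_j\tau_j^0\ge n(1-\delta)/2$. For $n\ge4$ and large $\ell$, the uniform measure on the vertices of $\ell\Delta\times\{0\}$ therefore has Jensen gap at least
$$0.225\,\big(\tfrac{15}{32}n-1\big)-o(1)\ge n/25.$$
It follows that $\operatorname{osc}(U-V)\ge n/25$ for every convex $V$.

**Step 4: the shadow radius.** Take any line $t\mapsto(z+t\dot z,\,w+t\dot w)$. We find a translation $(\zeta,\chi)$, with $\|\zeta\|\le1$ and all $|\chi_j|\le3\delta$, that moves it off $K$. Indices with $S_j=\emptyset$ have $K_j=\emptyset$ and can be ignored. Call $j$ *steep* if $|\sigma_j(\dot z)|\le\sqrt\varepsilon\,|\dot w_j|$.

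Let $j$ be steep. The translated line can meet $K_j$ only at parameters $t$ with $|w_j+t\dot w_j|<5\delta\le1$. Over these $t$, the quantity $\sigma_j(z+t\dot z)$ stays in an interval of length at most $2\sqrt\varepsilon$. This includes the case $\dot w_j=0$, in which it is constant. So the translated line misses $K_j$ unless $\sigma_j(\zeta)$ lies in an interval of length $2\sqrt\varepsilon+2\varepsilon$ that does not depend on $\chi$.

These conditions exclude at most $nk^2$ slabs of values of $\zeta$, each of width at most $4\sqrt\varepsilon$. When $\varepsilon$ is small in terms of $n$ alone, the slabs cannot cover the unit ball. Fix $\zeta$ in the unit ball outside all of them, and put $\chi_j=0$ for steep $j$.

Now let $j$ not be steep. Over the parameters with $|\sigma_j(z+\zeta+t\dot z)-\ell|<\varepsilon$, the coordinate $w_j+t\dot w_j$ stays in an interval of length at most $2\sqrt\varepsilon$. A shift $\chi_j$ of size at most $2\delta+\sqrt\varepsilon\le3\delta$ moves this interval off $(-2\delta,2\delta)$.

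This shift is needed only if $(z+\zeta+t\dot z)/\ell$ visits a point of $Q$ at which $\sigma_j\ge\frac78$. Otherwise we put $\chi_j=0$. By $(*)$, the indices that need a shift have weight at most 20, so $\|\chi\|^2\le9\cdot20$. Therefore $r(K)\le\sqrt{181}<14$.

**Step 5: scaling.** Replace $K$ by $\frac r{14}K$ and $U$ by $\frac{\rho\omega(\rho)}nU(14x/r)$. The new gradient has modulus $\omega(\rho)\min(s/\rho,1)$, which is at most $\omega(s)$ by (2.1). The new gap is at least $\rho\omega(\rho)/25$.

To reach dimension $d$, add coordinates on which $U$ and $K$ do not depend. This does not increase the shadow radius, since the projection of a line onto the old coordinates is contained in a line. ∎

## Appendix C. Proofs of the extended results

We use two standard facts [1, 9]. A $\mu$-strongly convex potential satisfies $LSI(\mu)$; smoothness is not needed, by approximation. Also, changing a potential by a function of oscillation at most $D$ turns $LSI(\gamma)$ into $LSI(\gamma e^{-D})$.

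### C.1. Proof of Theorem 4.1

Part (i) follows from Theorem 3.1 and these two facts.

For part (ii), take $U_\ell$ from Appendix B.2 with $\beta=0.45$. Put $M=r\omega(r)$ and $\ell=1/(r\sqrt\mu)$, and let
$$U(x)=M\,U_\ell(x/r)+\tfrac\mu2\|x\|^2.$$
For small $\mu$ we have $\nabla^2U\succeq\mu I_d$ outside $K$. The gradient has modulus $\lambda'\omega(s)+\mu s$. Since $\alpha_N=1$, this is at most $\omega(s)$ once $\mu\le(1-\lambda')L_N$.

Write $x=r(\ell s,y)$. As $\mu\to0$, the unnormalized density of $(s,y)$ converges pointwise to
$$\exp\big(-s^2/2-M\psi(e^{-|s|},y)\big).$$
It is dominated by the integrable function $\exp\big(-s^2/2-Mh(\|y\|-\frac12)\big)$. Hence the law of $s$ converges in total variation to the symmetric law $\nu$ with density proportional to $e^{-s^2/2}Z(e^{-|s|})$, where
$$Z(\tau)=e^{-M\beta\tau/2}\int_{\mathbb R^{d-1}}e^{-Mh(\|y\|-\tau/2)}\,dy.$$

Let $\tau\in[e^{-1/2},1]$ and $\tau'\in[e^{-2},e^{-1}]$. Since $\tau\le1$ and $\tau'\ge\frac18$,
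$$h(\|y\|-\tau/2)\ge h(\|y\|/8-\tau'/2).$$
Also $\beta(\tau-\tau')/2>\frac1{20}$. A change of variables gives $Z(\tau)\le8^{d-1}e^{-M/20}Z(\tau')$. Therefore
$$\frac{\nu(|s|<1/2)}{\nu(1\le|s|\le2)}\le\frac{e^2}2\,8^{d-1}e^{-M/20}.$$

Test the Poincaré inequality with $f=\max(-1,\min(2s,1))$, for which $\|\nabla f\|^2=4\mu\,1_{|s|<1/2}$. By symmetry, $\operatorname{Var}_\nu f\ge\nu(1\le|s|\le2)$. Thus
$$\limsup_{\mu\to0}\frac{\mathbb E_\pi\|\nabla f\|^2}{\mu\operatorname{Var}_\pi f}\le2e^2\,8^{d-1}e^{-M/20}<2\cdot8^de^{-M/20}.\qquad∎$$

### C.2. Proof of Theorem 4.2

We use Bobkov's theorem [2]: a log-concave probability measure $\nu$ with $\int e^{\|x\|^2/s^2}d\nu\le2$ satisfies $LSI(c_0/s^2)$, where $c_0>0$ is universal.

Dissipativity gives $U(x)\ge\frac a2\|x\|^2-b\log\|x\|-C$ for $\|x\|\ge1$. So $\phi(t)=\mathbb E_\pi e^{t\|x\|^2}$ is finite for $t<a/2$. Integration by parts gives
$$\mathbb E_\pi\big[(\langle\nabla U,x\rangle-d-2t\|x\|^2)\,e^{t\|x\|^2}\big]=0.$$
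Hence $(a-2t)\phi'\le(b+d)\phi$, and $\phi(a/4)\le e^{(b+d)/2}$.

Let $\nu\propto e^{-\hat U}$, with $\hat U$ from Theorem 3.1. This measure is log-concave and $d\nu/d\pi\le e^D$. Therefore
$$\int e^{a\|x\|^2/4}\,d\nu\le e^{b+d+D}.$$
By Jensen's inequality, Bobkov's condition holds with $s^2=8(b+d+D)/a$. Perturbing back from $\nu$ to $\pi$ costs the factor $e^{-D}$. ∎
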